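# The choice of the origin and the limits of polar stopping criteria in canonical DC programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polar stopping criterion for the Canonical DC problem does not depend on how the reverse constraint is represented, but it does depend on the point taken as the origin. We determine how much can be gained by choosing this point optimally among those allowed by the standard assumptions. If a tolerance $\varepsilon$ gives an error $O(\varepsilon^{1/k})$ for a fixed origin, with $k>1$, then an origin adapted to $\varepsilon$ gives $O(\varepsilon^{1/(k-1)})$. Three-dimensional examples show that this is sharp. We then measure the cost of the criterion by the number of inequalities of a polyhedron certifying it. In fixed dimension $n\ge3$, for normalized problems with a given error bound of order $k\ge1$ and a reverse set of bounded asymmetry, the worst-case cost of accuracy $\delta$ has order $\delta^{-k(n-1)/2}$ for the given origin and $\delta^{-(k(n-1)-1)/2}$ for the best one. The proof rests on a sharp bound for approximating a convex body by polyhedra about an off-centre point.

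**Keywords:** DC programming; stopping criteria; polar set; polyhedral approximation; lower bounds

## 1. Introduction

Let $\Omega,C\subset\mathbb R^n$ be convex bodies (compact convex sets with nonempty interior) and let $d\in\mathbb R^n$. Writing scalar products by juxtaposition, the Canonical DC problem is

$$(CDC)\qquad \gamma^*=\min\{\,dx \mid x\in\Omega\setminus\operatorname{int}C\,\}.$$

We assume that it is feasible and that the reverse constraint is essential, so that some point $o$ satisfies

$$o\in\Omega,\qquad do<\gamma^*. \tag{1}$$

Such a point lies in $\operatorname{int}C$, and we call it an *admissible origin*. It is customary to translate one of these points to $0$.

Set $D(\gamma)=\{x\in\Omega\mid dx\le\gamma\}$. The inclusion $D(\gamma)\subseteq C$ is necessary for the optimality of a feasible value $\gamma$. It is sufficient if the problem is *regular*, that is, if $\gamma^*=\inf\{dx\mid x\in\Omega\setminus C\}$. Outer approximation algorithms [4, 13] check this inclusion up to a tolerance. Bigi, Frangioni and Zhang [3] analysed the criterion

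$$\max\{\,wx-1\mid x\in D(\gamma),\ w\in C^*\,\}\le\varepsilon, \tag{2}$$

where $C^*$ is the polar of $C$. For regular problems they proved that the error $\gamma-\gamma^*$ of the accepted feasible values vanishes with $\varepsilon$. They showed that it is $O(\varepsilon)$ if the tangent cones at some optimal solution $x^*$ satisfy

$$T(\Omega,x^*)\not\subseteq T(C,x^*), \tag{3}$$

and gave a regular example with error of order $\sqrt\varepsilon$. Later work treats a more general polar problem [5], optimality conditions without regularity [14] and characterizations of approximate solutions [8]. To our knowledge, the effect of the initial translation has not been studied.

Yet $C^*$, and hence (2), changes with the origin. Indeed, the square root in the example of [3] disappears if the origin is allowed to move. This raises two questions: how far can the error bounds be improved in this way, and does the improvement make the criterion cheaper to verify?

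We answer both in the worst case. Suppose that the error is $O(\varepsilon^{1/k})$ for the given origin, with $k\ge1$. For the normalized classes of Section 5, in fixed dimension $n\ge3$, the orders required for an error below $\delta$ are as follows.

| | given origin | best admissible origin |
|---|---|---|
| tolerance ($k>1$) | $\delta^{k}$ | $\delta^{k-1}$ |
| inequalities in a polyhedral certificate ($k\ge1$) | $\delta^{-k(n-1)/2}$ | $\delta^{-(k(n-1)-1)/2}$ |

The lower bounds hold even if the origin is chosen with full knowledge of the solution. The upper bounds are existence results: they build the origin from a nearly optimal point.

The second question leads to a problem in convex geometry. Given a convex body $K$ with $-K\subseteq\mu K$, how many inequalities are needed for a polyhedron $P$ with $K\subseteq P\subseteq(1+\varepsilon)K$? The theorems of Dudley [7] and of Bronshtein and Ivanov [6] give $O((\mu/\varepsilon)^{(n-1)/2})$ in fixed dimension. Barvinok [2] treats the parameter $\mu$ explicitly, with good dependence on $n$ but exponent $n/2$. The optimal bounds of [1, 11] require a central origin. We show that the sharp order for fixed $n\ge3$ and $\varepsilon\le1$ is $\mu^{(n-2)/2}\varepsilon^{-(n-1)/2}$.

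Section 2 states the criterion for a general origin, and Section 3 determines the best possible gain in accuracy. Section 4 proves the approximation theorem. Section 5 obtains the cost of a prescribed accuracy.

## 2. Stopping Criteria and Admissible Origins

For an admissible origin $o$ and $\varepsilon\ge0$, set

$$C_o(\varepsilon)=o+(1+\varepsilon)(C-o)=C+\varepsilon(C-o).$$

Equivalently,

$$x\in C_o(\varepsilon)\iff \frac{x+\varepsilon o}{1+\varepsilon}\in C. \tag{4}$$

By bipolarity, criterion (2) written with origin $o$ is the inclusion $D(\gamma)\subseteq C_o(\varepsilon)$. Define

$$e_o(\varepsilon)=\inf\{\,dx\mid x\in\Omega\setminus C_o(\varepsilon)\,\}-\gamma^*\ \in[0,+\infty].$$

By [3, Proposition 3.1], a feasible value $\gamma$ is accepted exactly when $\gamma-\gamma^*\le e_o(\varepsilon)$. The best accuracy available at tolerance $\varepsilon$ is therefore

$$E(\varepsilon)=\inf\{\,e_o(\varepsilon)\mid o\text{ admissible}\,\}.$$

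We call a problem *normalized* if $0$ is admissible and $\gamma^*=1$. This can always be arranged by a translation and a rescaling of $d$.

Replacing one fixed origin by another does not change the order of the error.

**Proposition 2.1:** *For any admissible $o,o'$ there is $\theta>0$ such that $e_{o'}(\theta\varepsilon)\le e_o(\varepsilon)$ for all $\varepsilon\ge0$.*

**Proof:** Since $o\in\operatorname{int}C$, we can write $o=\theta o'+(1-\theta)p$ with $p\in C$ and $\theta\in(0,1)$. Then $\theta(C-o')\subseteq C-o$, so $C_{o'}(\theta\varepsilon)\subseteq C_o(\varepsilon)$. □

A moving origin can do much better.

**Proposition 2.2:** *Suppose that $x^*$ is optimal and that the segment $(x^*,x]$ misses $C$ for some $x\in\Omega\setminus\{x^*\}$. Then $E(\varepsilon)=0$ for every $\varepsilon\ge0$.*

**Proof:** Normalize the problem and let $x_t=x^*+t(x-x^*)$ for $t\in(0,1]$. The point $(x_t+\varepsilon x^*)/(1+\varepsilon)=x_{t/(1+\varepsilon)}$ is outside $C$. As $C$ is closed, this remains true when $x^*$ is replaced by the admissible origin $\theta x^*$, with $\theta<1$ close to $1$. By (4), $E(\varepsilon)\le t(dx-1)$. Let $t\downarrow0$. □

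The hypothesis follows from (3) by [3, Proposition 3.6]. It also holds in [3, Example 3.3], with $x^*=(-2,0)$ and $x=(-2,3)$. Thus that example places no limit on what the origin can achieve.

## 3. Accuracy for the Best Origin

Any error estimate for one origin gives an estimate for $E$.

**Proposition 3.1:** *Let the problem be normalized. If $m>0$ and a real number $t\ge e_0(m)$ satisfy*

$$\varepsilon(t-m)<m(1+t), \tag{5}$$

*then $E(\varepsilon)\le t$.*

**Proof:** Take $t'>t$ still satisfying (5). There are $x\in\Omega$ and $w\in C^*$ with $dx<1+t'$ and $wx>1+m$. The origin $o=x/(1+t')$ is admissible, and

$$w(x+\varepsilon o)-(1+\varepsilon)>\frac{m(1+t')-\varepsilon(t'-m)}{1+t'}>0.$$

By (4), $x\notin C_o(\varepsilon)$, so $e_o(\varepsilon)<t'$. Let $t'\downarrow t$. □

The proof only moves the origin along the ray through $x$. In the next example no other movement helps. The spacing by square roots of gaps is the one familiar from critical values of planar distance functions [12].

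**Example 3.2** Fix $j_0\ge2$. For $j\ge j_0$ let $t_j=j^{-2}$ and $\gamma_j=1+t_j$, and choose any $m_j\in(0,t_j)$. The numbers $y_j=\sum_{i\ge j}\sqrt{t_i-t_{i+1}}$ are finite, tend to zero and satisfy

$$(y_i-y_j)^2\ge|t_i-t_j|\ge|\gamma_i^{-1}-\gamma_j^{-1}|.$$

In $\mathbb R^3$ put

$$d=(1,0,0),\qquad x_j=\gamma_j(1,y_j,y_j^2),\qquad w_j=(1+m_j)(\gamma_j^{-1}-y_j^2,\ 2y_j,\ -1).$$

Let $\Omega$ be the closed convex hull of $0$ and the points $x_j$. Let $C$ be the intersection of all the halfspaces $\{x\mid w_jx\le1\}$ with a closed ball containing $\Omega$ in its interior. Both sets are convex bodies, the vectors $w_j$ being bounded.

We have $w_jx_i=(1+m_j)\gamma_i\,[\gamma_j^{-1}-(y_i-y_j)^2]$. Checking the generators of $\Omega$ gives

$$w_jx\le(1+m_j)\min\{1,\ dx/\gamma_j\}\qquad\forall x\in\Omega. \tag{6}$$

In particular $w_jx\le dx$ on $\Omega$, so all points of $\Omega$ with $dx<1$ lie in $\operatorname{int}C$. On the other hand $w_jx_j=1+m_j$ and $x_j\to(1,0,0)$. Hence the problem is normalized and regular, and

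$$e_0(m)\le t_j\qquad\text{whenever } m<m_j. \tag{7}$$

Now set

$$\varepsilon_j=\frac{m_j(1+t_j)}{t_j-m_j},\qquad s_j=\frac{t_j-m_j}{1+m_j}>0.$$

For any admissible $o$ and any $x\in D(1+t)$, inequality (6) gives

$$w_j(x+\varepsilon o)\le(1+m_j)\left(\min\Big\{1,\frac{1+t}{\gamma_j}\Big\}+\frac{\varepsilon}{\gamma_j}\right).$$

The right-hand side is at most $1+\varepsilon$ if either $\varepsilon\ge\varepsilon_j$ or $t\le s_j$. The point $(x+\varepsilon o)/(1+\varepsilon)$ belongs to $\Omega$, hence to the ball. Thus (4) yields

$$E(\varepsilon)\ge\inf\{\,s_j\mid \varepsilon_j>\varepsilon\,\}. \tag{8}$$

Together, the proposition and the example give the exact gain, including the constants.

**Theorem 3.3:** *Consider a normalized problem with $e_0(m)\le Lm^{1/k}$ for all small $m\ge0$.*

*(i) If $k>1$ and $L>0$, then $E(\varepsilon)\le(L^k\varepsilon)^{1/(k-1)}$ for all small $\varepsilon>0$. For each such $k$ and $L$, some problem in $\mathbb R^3$ satisfies the hypothesis and makes the ratio of the two sides tend to $1$.*

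*(ii) If $k=1$ and $L>1$, then $E(\varepsilon)=0$ for $\varepsilon\le1/(L-1)$. For each such $L$, some problem in $\mathbb R^3$ satisfies the hypothesis and has $E(\varepsilon)>0$ for every larger $\varepsilon$.*

*Moreover, for any $\omega:(0,\infty)\to[0,\infty)$ tending to zero at $0$, some regular problem in $\mathbb R^3$ has $E\ge\omega$.*

**Proof:** For the upper bound in (i), take $t=(L^k\varepsilon)^{1/(k-1)}$ and $m=(t/L)^k=\varepsilon t$ in Proposition 3.1. For the one in (ii), take $t=Lm$ and let $m\downarrow0$.

For sharpness, use Example 3.2 with $m_j=(t_{j-1}/L)^k$. Since $t_{j-1}/t_j\to1$, we have $m_j<t_j$ in both cases if $j_0$ is large. For $m_{j+1}\le m<m_j$, inequality (7) gives

$$e_0(m)\le t_j=Lm_{j+1}^{1/k}\le Lm^{1/k},$$

so the hypothesis holds.

If $k>1$, then $s_j/(L^k\varepsilon_j)^{1/(k-1)}\to1$. Fix $\theta<1$. Outside a fixed finite set of indices, $\varepsilon_j>\varepsilon$ implies $s_j\ge\theta(L^k\varepsilon)^{1/(k-1)}$. The remaining $s_j$ are positive, so they satisfy the same inequality for small $\varepsilon$. Now (8) completes (i).

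If $k=1$, then $\varepsilon_j\to1/(L-1)$. For larger $\varepsilon$, the infimum in (8) involves finitely many positive numbers. This completes (ii).

For the last statement, choose $m_j\le t_j/2$ so small that $\omega\le t_j/3$ on $(0,\varepsilon_j)$. Since $s_j\ge t_j/3$, inequality (8) gives $E\ge\omega$. □

## 4. Polyhedral Certificates

A larger tolerance is useful only if it makes the criterion easier to verify. A *polyhedral certificate* for the criterion is a polyhedron $P$ with

$$D(\gamma)\subseteq P\subseteq C_o(\varepsilon).$$

Its *size* is its number of defining inequalities. An outer approximation method holds such a certificate when its current polyhedron passes the test.

If $C\subseteq P\subseteq C_o(\varepsilon)$, then $P$ can be used at every level $\gamma$. Maximizing its linear forms over $D(\gamma)$ either verifies the criterion or produces a point of $D(\gamma)\setminus C$, at the price of one convex program per inequality.

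In this section $n\ge3$, $B$ is the Euclidean unit ball, and $c$ denotes positive constants depending only on $n$. Let $K$ be a convex body with $0\in\operatorname{int}K$, and let

$$\Gamma=\{\,(x,w)\in K\times K^*\mid wx=1\,\}.$$

Every $x\in\partial K$ occurs in some pair. Call $S\subseteq\Gamma$ a *cluster* if $wx'\ge-400$ for all $(x,w),(x',w')\in S$. The inequality $wx'\le1$ holds automatically.

We use John's theorem [9]: a convex body symmetric about $0$ has a linear image lying between $B$ and $\sqrt nB$. When a linear map is applied to the variables $x$, its inverse transpose is applied to the variables $w$, so products $wx$ are preserved.

On a single cluster, the classical argument of [6, 7] works with no dependence on the position of the origin.

**Lemma 4.1:** *Let $S$ be a cluster and $\varepsilon\in(0,1]$. There is a set $W\subseteq K^*$ of at most $c\,\varepsilon^{-(n-1)/2}$ points such that every $(x,w)\in S$ satisfies $w'x\ge1/(1+\varepsilon)$ for some $w'\in W$.*

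**Proof:** Let $X$ be the closed convex hull of the first components of $S$. For small $r>0$, every second component $w$ satisfies $|wp|\le400$ for all $p\in\operatorname{conv}(X\cup-X\cup rB)$. Applying John's theorem to this body, we may assume $|x|\le\sqrt n$ and $|w|\le400$ on $S$.

Write $\hat w=w/|w|$. Since $\hat w$ is an outer normal of $X$ at $x$, the point $z=x+\hat w$ lies on the boundary of $X+B$. This boundary is the image of a sphere of radius $\sqrt n+2$ under the nonexpansive projection onto $X+B$. It can therefore be split into at most $c\,\varepsilon^{-(n-1)/2}$ sets of diameter at most $\sqrt{\varepsilon/200}$.

Split $S$ accordingly, select one pair $(x',w')$ from each nonempty part, and put $w'$ in $W$. For $(x,w)$ in the same part we have $\hat w(x'-x)\le0\le\hat w'(x'-x)$, so

$$1-w'x=|w'|\,\hat w'(x'-x)\le400\,(\hat w'-\hat w)(x'-x)\le100\,|z'-z|^2\le\varepsilon/2.$$

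Finally, $1-\varepsilon/2\ge1/(1+\varepsilon)$. □

It remains to count clusters. When $|x||w|$ is large, the vectors $x$ and $w$ are almost orthogonal. Each of them then removes one dimension from the count.

**Lemma 4.2:** *For $a,b>0$, the set*

$$\Gamma(a,b)=\{\,(x,w)\in\Gamma\mid a\le|x|<2a,\ \ b\le|w|<2b\,\}$$

*is a union of at most $c\,(ab)^{(n-2)/2}$ clusters.*

**Proof:** Put $\lambda=ab$. If the set is nonempty, then $\lambda>1/4$. If $\lambda\le100$, it is itself a cluster. So suppose $\lambda>100$, and let hats denote unit vectors. Any two pairs in $\Gamma(a,b)$ satisfy

$$0<\hat w\hat x\le1/\lambda,\qquad \hat w\hat x'\le1/\lambda.$$

Set

$$\Delta^2=|\hat x'-\hat x|^2+|\hat w'-\hat w|^2,\qquad \zeta=(\hat x'+\hat w')-(\hat x+\hat w).$$

The quantity

$$(\hat w'-\hat w)(\hat x'-\hat x)=\hat w'\hat x'+\hat w\hat x-\hat w\hat x'-\hat w'\hat x$$

lies between $-2/\lambda$ and $\Delta^2/2$. Consequently

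$$\Delta^2\le|\zeta|^2+\frac4\lambda,\qquad \min\{\hat w\hat x',\ \hat w'\hat x\}\ge-\frac1\lambda-\frac{\Delta^2}2. \tag{9}$$

We have $\hat w\zeta=\hat w\hat x'-\hat w\hat x-\frac12|\hat w'-\hat w|^2$, and a symmetric identity holds for $\hat x\zeta$. Hence

$$\max\{|\hat w\zeta|,\ |\hat x\zeta|\}\le2/\lambda+\Delta^2. \tag{10}$$

By compactness of the unit sphere, we can split $\Gamma(a,b)$ into at most $c$ groups within each of which $\Delta\le0.01$. Fix a group and a pair $(x_0,w_0)$ in it. Let $v=\hat x_0$, and let $v'$ be the unit vector in the direction $\hat w_0-(\hat w_0v)v$. Then $|v'-\hat w_0|\le2/\lambda$. Throughout the group we therefore have $|v-\hat x|\le0.01$ and $|v'-\hat w|\le0.03$.

Let $\Pi$ be the orthogonal projection onto the $(n-2)$-dimensional space $\{v,v'\}^\perp$. For two pairs of the group, (9) gives $\Delta^2\le0.01\,\Delta\le0.01\,(|\zeta|+2\lambda^{-1/2})$. By (10),

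$$|\zeta|\le|\Pi\zeta|+\frac4\lambda+2\Delta^2+0.04\,|\zeta|\le|\Pi\zeta|+0.44\,\lambda^{-1/2}+0.06\,|\zeta|.$$

The points $\Pi(\hat x+\hat w)$ lie in an $(n-2)$-dimensional ball of radius $2$. Split this ball into at most $c\,\lambda^{(n-2)/2}$ cells of diameter at most $\lambda^{-1/2}$. Two pairs in the same cell have $|\zeta|\le2\lambda^{-1/2}$. Then (9) gives $\Delta^2\le8/\lambda$ and $\hat w\hat x'\ge-5/\lambda$, so $wx'\ge-20$. Thus each cell defines a cluster. □

For the lower bounds, write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Given $\kappa\in[0,1]$ and $\eta\in(0,1]$, set

$$g(y)=|y|+\kappa|y|^2,\qquad G=\{z\ge g(y)\},\qquad Q=\{\,y_1\le0,\ \ g(y)+\eta|y|\le z\le4\,\}. \tag{11}$$

Thus $G$ is a round cone bent by $\kappa$, and $Q$ is a slightly shrunken part of it. We use the standard device of exhibiting points of which no two can be cut off by one inequality, as with the hiding sets of [10].

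**Lemma 4.3:** *Let $A\ge1$, $o=(y_o,z_o)\in G$ and $\varepsilon>0$ satisfy $\varepsilon z_o\le A\eta$ and $\kappa\varepsilon\le A\eta$. Every polyhedron $P$ with $Q\subseteq P\subseteq o+(1+\varepsilon)(G-o)$ has size at least*

$$c_A\,\eta^{-(n-2)/2}\max\{1,\sqrt{\kappa/\eta}\},$$

*where $c_A>0$ depends only on $n$ and $A$.*

**Proof:** Put $v=\varepsilon y_o$, so that $|v|\le\varepsilon z_o\le A\eta$. If $(y,z)\in P$ and $|y|\le1$, then

$$z+\varepsilon z_o\ge|y+v|+\frac{\kappa|y+v|^2}{1+\varepsilon}\ge g(y)-3|v|-\kappa\varepsilon.$$

Hence $z\ge g(y)-5A\eta$, and the points $p(y)=(y,\ g(y)-6A\eta)$ with $|y|\le1$ lie outside $P$.

Take $y=ru$ and $y'=r'u'$, where $r,r'\in[\frac12,1]$ and $u,u'$ are unit vectors with nonpositive first coordinates. The identity $(r+r')^2-|y+y'|^2=rr'|u-u'|^2$ gives

$$\frac{g(y)+g(y')}2-g\Big(\frac{y+y'}2\Big)\ge\frac{|u-u'|^2}{32}+\frac{\kappa(r-r')^2}4.$$

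If the right-hand side is at least $(6A+1)\eta$, the midpoint of $p(y)$ and $p(y')$ belongs to $Q\subseteq P$. In that case the two points cannot violate the same inequality of $P$.

Choose directions at mutual distance at least $\sqrt{32(6A+1)\eta}$ in the $(n-2)$-dimensional hemisphere. Choose radii at mutual distance at least $\sqrt{4(6A+1)\eta/\kappa}$, or a single radius if $\kappa=0$. Up to factors depending on $n$ and $A$, there is room for $\eta^{-(n-2)/2}$ directions and $\max\{1,\sqrt{\kappa/\eta}\}$ radii. Each combination needs its own inequality. □

**Theorem 4.4:** *Let $n\ge3$, $\varepsilon\in(0,1]$ and $\mu\ge1$. For every convex body $K$ with $0\in\operatorname{int}K$ and $-K\subseteq\mu K$, there is a polyhedron $P$ with $K\subseteq P\subseteq(1+\varepsilon)K$ of size at most*

$$c\,\mu^{(n-2)/2}\,\varepsilon^{-(n-1)/2}.$$

*For every $\mu\ge18$ and $\varepsilon\in(0,1]$, this bound is attained up to a factor depending only on $n$.*

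**Proof:** Since $K\subseteq\mu(K\cap-K)$, John's theorem lets us assume $B\subseteq K\subseteq RB$ with $R=\sqrt n\,\mu$. On $\Gamma$ we then have $1\le|x|\le R$ and $0<|w|\le1$. Thus $\Gamma$ is covered by the sets $\Gamma(2^i,2^{-j})$ with $i,j\ge0$ and $2^i\le R$. By Lemma 4.2, the number of clusters needed to cover it is at most a constant times

$$\sum_{1\le 2^i\le R}\ \sum_{j\ge0}2^{(i-j)(n-2)/2}\le c\,R^{(n-2)/2}.$$

Let $W$ be the union of the sets given by Lemma 4.1 for these clusters, and let $P=\{p\mid wp\le1\ \ \forall w\in W\}$. Clearly $K\subseteq P$. Any nonzero $p\in P$ equals $sx$ with $s>0$ and $x\in\partial K$. Some $w'\in W$ gives $1\ge w'p\ge s/(1+\varepsilon)$, so $p\in(1+\varepsilon)K$.

For the lower bound, take $\kappa=18/\mu$, $\eta=\kappa\varepsilon$, $o=(0,\kappa)$ and $K=(G\cap\{z\le4\})-o$. Then $(\kappa/3)B\subseteq K\subseteq6B$, so $-K\subseteq\mu K$. Lemma 4.3 with $A=1$ gives size at least $c\,(\kappa\varepsilon)^{-(n-2)/2}\varepsilon^{-1/2}$. □

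## 5. The Cost of a Prescribed Accuracy

Moving the origin towards $\partial C$ may permit a larger tolerance, but it also increases the asymmetry $\mu$. We now balance these effects.

Let $N_o(\varepsilon)$ be the least size of a polyhedron $P$ with $D(\gamma^*)\subseteq P\subseteq C_o(\varepsilon)$. A certificate for any feasible value has at least this size. Define

$$M(\delta)=\inf\{\,N_o(\varepsilon)\mid o\text{ admissible},\ \varepsilon>0,\ e_o(\varepsilon)<\delta\,\},$$

and let $M_0(\delta)$ be the same infimum with $o=0$ imposed. Let $\mathcal P(n,k,L,\mu)$ be the class of normalized problems in $\mathbb R^n$ such that

$$-C\subseteq\mu C,\qquad e_0(m)\le Lm^{1/k}\quad\forall m\in[0,\tfrac12].$$

All these problems are regular.

A lower bound on $M(\delta)$ requires one problem that is hard for every admissible origin and every tolerance. In the next example, accuracy forces $C_o(\varepsilon)$ to stay close to a large part of the boundary of $G$.

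**Example 5.1** Fix $k\ge1$, $\delta\in(0,\frac14]$ and $\kappa\in[0,1]$. Use the sets (11) with $\eta=\delta^k$, and put $\sigma=\delta^{k-1}/4$. Define

$$f(t)=\int_0^{\max\{t,0\}}\min\{1,(s/2\delta)^{k-1}\}\,ds.$$

This function is convex, nondecreasing and $1$-Lipschitz. It equals $t^k/(k(2\delta)^{k-1})$ on $[0,2\delta]$. For $x=(y,z)$ let

$$dx=y_1,\qquad q(x)=z-\kappa|y|^2,\qquad S(x)=q(x)-|y|-f(y_1).$$

Both $q$ and $S$ are concave. With $\mathbf e$ the first unit vector of $\mathbb R^{n-1}$, consider the curve

$$x(t)=\big(t\mathbf e,\ \ t+\kappa t^2+(1-\sigma)f(t)\big),\qquad t\in[0,1],$$

and let $\Lambda$ be its convex hull. The sets of the problem are

$$\Omega=\operatorname{conv}(Q\cup\Lambda),\qquad C=\{\,x\mid S(x)\ge0,\ \ z\le5,\ \ y_1\le\delta\,\}.$$

Note that $z\le4$ on $\Omega$.

The analysis rests on one inequality. Let $H=\{x\mid y_1\le0,\ q(x)\ge|y|\}$, a convex set containing $Q$. Consider

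$$u=\alpha p+(1-\alpha)b,\qquad p\in\Lambda,\quad b\in H,\quad \alpha\in[0,1],$$

and put $t=dp$, $\tau=\alpha t$ and $\beta=(1-\alpha)q(b)\ge0$.

The last coordinate of $x(t)$ is convex in $t$, so $q(p)\ge t+(1-\sigma)f(t)$. Hence $q(u)\ge\tau+\beta+\alpha(1-\sigma)f(t)$. Since $b\in H$, the $y$-part of $u$ has norm at most $\sqrt{\tau^2+\beta^2}$, and

$$\tau-\beta\le du\le\tau. \tag{12}$$

Using $\tau+\beta-\sqrt{\tau^2+\beta^2}\ge\frac12\min\{\tau,\beta\}$ and $f(\tau)\le\alpha f(t)\le\tau$, we obtain

$$S(u)\ \ge\ \alpha(1-\sigma)f(t)-f(\tau)+\tfrac12\min\{\tau,\beta\}\ \ge\ -\sigma\tau+\tfrac12\min\{\tau,\beta\}. \tag{13}$$

**Lemma 5.2:** *In Example 5.1 the point $0$ is optimal and every admissible origin lies in $H$. After translating $\bar o=(-\mathbf e,4)$ to $0$, the problem belongs to $\mathcal P(n,k,50,24)$.*

**Proof:** Let $u\in\Omega$ have $du<0$, and decompose it as above with $b\in Q$. By (12), $\beta>\tau$. If $\tau>0$, then (13) gives $S(u)\ge\tau/4>0$. If $\tau=0$, the $y$-part of $u$ is nonzero and $q(u)\ge\beta\ge(1+\eta)|y|$, so again $S(u)>0$. Hence $u\in\operatorname{int}C$ and $u\in H$. Since $0\in\Omega\cap\partial C$, the first statement follows, and $\gamma^*=0$.

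The point $\bar o$ lies in $Q$, and $d\bar o=-1$. Moreover $\bar o+\frac13B\subseteq C\subseteq\bar o+8B$, which gives the asymmetry bound $24$.

It remains to bound $e_{\bar o}(m)$ for $m\in[0,\frac12]$. Let $u=(x(t)+m\bar o)/(1+m)$. Its $y$-part is within $2m$ of that of $x(t)$, and its last coordinate is within $4m$. The function $g(y)+f(y_1)$ is $4$-Lipschitz on the unit ball. Therefore, for $t\le\delta$,

$$S(u)\le S(x(t))+12m=-\frac{t^k}{k2^{k+1}}+12m.$$

This is negative if $t>48m^{1/k}$, because $24k\le24^k$. By (4), $e_{\bar o}(m)\le48m^{1/k}$ whenever $48m^{1/k}<\delta$.

Suppose instead that $\delta\le48m^{1/k}$. We have $du>\delta$, and so $u\notin C$, as soon as $t>\delta+m(1+\delta)$. This threshold is below $1$. Hence $e_{\bar o}(m)\le\delta+2m\le50m^{1/k}$. □

**Lemma 5.3:** *In Example 5.1, let $o=(y_o,z_o)$ be admissible, let $\varepsilon>0$, and suppose $D(\delta)\not\subseteq C_o(\varepsilon)$. Then $\varepsilon z_o\le5\delta^k$. If $k>1$, then also $\varepsilon\le A_k\delta^{k-1}$, where $A_k$ depends only on $k$.*

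**Proof:** Choose $x\in D(\delta)$ such that $u=(x+\varepsilon o)/(1+\varepsilon)\notin C$. Since $u\in\Omega$ and $du\le\delta/(1+\varepsilon)$, we must have $S(u)<0$.

Write $x=\theta p+(1-\theta)b_0$ with $p\in\Lambda$, $b_0\in Q$ and $\theta\in[0,1]$. Then $u=\alpha p+(1-\alpha)b$, where

$$\alpha=\frac\theta{1+\varepsilon},\qquad b=\frac{(1-\theta)b_0+\varepsilon o}{1-\theta+\varepsilon}\in H.$$

Concavity of $q$ gives $\beta\ge\varepsilon q(o)/(1+\varepsilon)$.

Because $S(u)<0$, the last bound in (13) forces $\beta<2\sigma\tau\le\tau/2$. In particular $\tau>0$. By (12), $\tau/2<du$, so

$$(1+\varepsilon)\tau<2\delta. \tag{14}$$

It follows that $\varepsilon q(o)\le(1+\varepsilon)\beta<4\sigma\delta=\delta^k$. As $|y_o|\le q(o)\le4$, we have $z_o=q(o)+\kappa|y_o|^2\le5q(o)$. This proves the first claim.

For the second, put $t'=(1+\varepsilon)\tau=\theta t\le t$. By (14), $f$ is a pure power on $[0,t']$. Since $f(s)/s$ is nondecreasing,

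$$\alpha f(t)=\tau\,\frac{f(t)}t\ge\tau\,\frac{f(t')}{t'}=(1+\varepsilon)^{k-1}f(\tau).$$

The first bound in (13) and $S(u)<0$ now give $(1-\sigma)(1+\varepsilon)^{k-1}<1$. For $k>1$ this means $\varepsilon<(1-\sigma)^{-1/(k-1)}-1$. On $[0,\frac14]$ the last expression is at most a constant depending on $k$ times $\sigma$. □

We can now prove the main result.

**Theorem 5.4:** *Fix $n\ge3$, $k\ge1$, $L\ge50$ and $\mu\ge24$, and let $\mathcal P=\mathcal P(n,k,L,\mu)$. For $\delta\in(0,\frac14]$,*

$$\sup_{\mathcal P}M(\delta)=\Theta\big(\delta^{-(k(n-1)-1)/2}\big),\qquad \sup_{\mathcal P}M_0(\delta)=\Theta\big(\delta^{-k(n-1)/2}\big),$$

*with constants depending only on $n,k,L,\mu$.*

**Proof:** *Upper bounds.* Take a problem in $\mathcal P$ and let $m=(\delta/2L)^k$, so that $e_0(m)<\delta$. Since $D(\gamma^*)\subseteq C$, Theorem 4.4 applied to $C$ with tolerance $m$ gives the bound on $M_0$.

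Next choose $x\in\Omega$ and $w\in C^*$ with $dx<1+\delta$ and $wx>1+m$. The point $p=x/(1+\delta)$ is admissible, hence in $C$. Set

$$o=(1-\delta)p,\qquad \varepsilon=\frac m{4\delta}=\frac{\delta^{k-1}}{4(2L)^k}\le1.$$

The origin $o$ is admissible. Since $(1-\delta)/(1+\delta)\ge1-2\delta$,

$$w(x+\varepsilon o)>(1+m)(1+\varepsilon-m/2)\ge1+\varepsilon.$$

Thus $x\notin C_o(\varepsilon)$ and $e_o(\varepsilon)<\delta$. Convexity gives $\delta C\subseteq C-o$, and therefore

$$o-C\subseteq(1+\mu)C\subseteq\frac{1+\mu}\delta\,(C-o).$$

Theorem 4.4 applied to $C-o$ yields

$$N_o(\varepsilon)=O\big(\delta^{-(n-2)/2}\,\delta^{-(k-1)(n-1)/2}\big)=O\big(\delta^{-(k(n-1)-1)/2}\big).$$

*Lower bounds.* We use Example 5.1, whose translate belongs to $\mathcal P$ by Lemma 5.2. There $Q\subseteq D(\gamma^*)$ and $C\subseteq G$, so every certificate satisfies the inclusions of Lemma 4.3 with $\eta=\delta^k$. If $e_o(\varepsilon)<\delta$, then $D(\delta)\not\subseteq C_o(\varepsilon)$, and Lemma 5.3 gives $\varepsilon z_o\le5\eta$. It remains to choose $\kappa$ so that $\kappa\varepsilon=O(\eta)$.

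- For $M$ with $k=1$, take $\kappa=0$. Lemma 4.3 gives size at least a constant times $\delta^{-(n-2)/2}$.
- For $M$ with $k>1$, take $\kappa=\delta$. Lemma 5.3 gives $\kappa\varepsilon\le A_k\eta$, so the size is at least a constant times $\delta^{-k(n-2)/2}\,\delta^{-(k-1)/2}$.
- For $M_0$, take $\kappa=1$. The origin is $\bar o$, so $z_o=4$ and $\kappa\varepsilon\le5\eta$. The size is at least a constant times $\delta^{-k(n-2)/2}\,\delta^{-k/2}$.

These are the stated exponents. In each case the problem was fixed before $o$ and $\varepsilon$ were chosen. □

Imposing several criteria together, with different admissible origins and tolerances, does not avoid the lower bound. If they jointly reject the level $\gamma^*+\delta$, then one of them does, and Lemma 5.3 applies to that one.

The lower bounds also persist under the strong regularity condition of [3].

**Corollary 5.5:** *For $n\ge3$, $L\ge50$ and $\mu\ge24$, consider the problems in $\mathcal P(n,1,L,\mu)$ that satisfy (3) at some optimal solution. Their worst-case values of $M(\delta)$ and $M_0(\delta)$ are $\Theta(\delta^{-(n-2)/2})$ and $\Theta(\delta^{-(n-1)/2})$, respectively.*

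**Proof:** It suffices to check (3) in Example 5.1 with $k=1$. There $x'(0)=(\mathbf e,7/4)\in T(\Omega,0)$. This vector is not in $T(C,0)$, which is contained in the closed cone $\{z\ge|y|+\max\{y_1,0\}\}$. □

## 6. Conclusions

In the worst case, the best admissible origin improves an error of order $\varepsilon^{1/k}$, $k>1$, to order $\varepsilon^{1/(k-1)}$ and no further. Under regularity alone it guarantees no rate at all. For the classes of Section 5, it reduces the worst-case size of a polyhedral certificate of accuracy $\delta$ by a factor of order $\delta^{-1/2}$, whatever the fixed dimension $n\ge3$ and the order $k$.

The cost bounds concern polyhedral certificates, their constants depend on the dimension, and the extremal problem varies with $\delta$. It remains open whether certificates based on lifted or semidefinite relaxations obey similar limits, and for which problems a good origin can be found without first locating a nearly optimal point.
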